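# Where Semi-supervised Concordance Learning Stops: A Phase Transition for the Two-step Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised concordance learning estimates a treatment index from $n$ labeled and $N$ unlabeled subjects by alternating between kernel imputation and maximization of a concordance function. This paper asks what the iteration returns. We consider a smooth monotone index model of fixed dimension with a known propensity score, the default weight $n/(n+N)$, undersmoothed trimmed imputation, exact maximization at each step, and $n\le N\le n^2$. The iteration starts from any root-$n$ consistent estimator. If $N\ll n^{3/2}/\log n$, it ends at the fully supervised estimator, to first order. If $N\gg n^{3/2}/\log n$, it stays at the initial estimator, to first order, however long it is run. With two covariates we also resolve the transition: the output is a limited translation estimator with an explicit radius. The imputed term acts as a proximal penalty, and the iteration is halted by rare fluctuations of a degenerate U-process.

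*Keywords:* Optimal treatment regime; Self-training; Proximal point algorithm; Degenerate U-process; Pinning

## 1 Introduction

An individualized treatment regime assigns treatment according to a patient's covariates. Concordance-assisted learning (CAL; Fan et al., 2017) constructs such a regime by finding a linear index that ranks patients by their benefit from treatment. In electronic health records, covariates are often available for far more patients than validated outcomes are. This has motivated semi-supervised (SS) methods for regression (Chakrabortty and Cai, 2018) and for treatment choice. Peng, Zhou and Lu (2026) proposed an SS version of CAL, which imputes the missing treatment contrasts by kernel smoothing along the index.

Their limit theory concerns the maximizer of a criterion in which the index enters both the imputation and the ranking. Their implementation is a two-step algorithm: impute at the current index, maximize with the imputed values held fixed, and repeat. These are different estimators, and the second is the one that a user obtains. It is therefore natural to ask where the algorithm stops, and whether more unlabeled data move it to a better place.

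Several lines of work bear on this question. Oymak and Gulcu (2020) and Zhang et al. (2022) analyzed iterated self-training for linear classifiers and shallow networks. Takahashi (2022) observed that a soft pseudo-label loss acts as a continuity constraint between iterates, in line with the proximal interpretation of EM (Chrétien and Hero, 2000). For a smooth concave criterion, a proximal penalty slows convergence but still leads to a maximizer (Rockafellar, 1976). The concordance criterion, however, is a step function. Its irregular part is negligible in the first-order theory of rank estimators (Sherman, 1993; Cavanagh and Sherman, 1998), and Subbotin (2007) bounded the error of the resulting normal approximation. In physics, a driven particle is known to be stopped by an irregular landscape. Le Doussal and Wiese (2009) derived logarithmically growing critical forces in one dimension from extreme value theory. They studied two dimensions, where a particle can go around obstacles, numerically. None of these results determines the output of the two-step algorithm.

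This paper shows that, in the smooth monotone index setting of Section 4, the output is governed by the radius

$$
r_n=(N\log n)^{1/3}/n .
$$

Iterates started near the true index approach the supervised estimator until they are within a multiple of $r_n$ of it. If $N/n$ grows polynomially, iterates started within a small multiple of $r_n$ move by only $o(r_n)$. The second statement is the main contribution. It is much stronger than the existence of spurious fixed points, because it holds for *all* such starting values simultaneously, for all times, and in every fixed dimension. Comparing $r_n$ with $n^{-1/2}$ gives the threshold $N\asymp n^{3/2}/\log n$. On either side of it, the converged algorithm is first-order equivalent to an estimator that was available before the iteration began.

Section 2 reviews the data and CAL, and Section 3 describes the algorithm. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their scope. All proofs are in the supplementary material that follows.

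## 2 Methodology

### 2.1 Data representation

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y$ the outcome. The labeled data are $n$ independent copies of $(X,A,Y)$. The unlabeled data are $N$ further independent copies of $(X,A)$, indexed by $n+1,\dots,n+N$. Write $\pi(x)=\Pr(A=1\mid X=x)$ and

$$
D(x)=E(Y\mid X=x,A=1)-E(Y\mid X=x,A=0).
$$

For a working baseline model $\theta'\varphi(x)$, which need not be correct, put

$$
V(\theta)=\frac{\{Y-\theta'\varphi(X)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}} .
$$

Then $E\{V(\theta)\mid X\}=D(X)$ for every $\theta$. Let $\hat V_i=V_i(\hat\theta)$, where $\hat\theta$ is fitted to the labeled data.

### 2.2 Concordance-assisted learning

The concordance function is $\mathcal C(\beta)=E[\{D(X_1)-D(X_2)\}I(\beta'X_1>\beta'X_2)]$. The fully supervised estimator $\hat\beta$ is any maximizer over $\|\beta\|=1$ of

$$
\hat{\mathcal C}(\beta)=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}(\hat V_i-\hat V_j)I(\beta'X_i>\beta'X_j).
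$$

## 3 The two-step algorithm with known propensity score

For a unit vector $\gamma$, the trimmed kernel imputation is $\hat m_\gamma=\hat q_\gamma/\max(\hat f_\gamma,w_n)$, where

$$
\hat f_\gamma(s)=\frac1n\sum_{i\le n}K_h(\gamma'X_i-s),\qquad
\hat q_\gamma(s)=\frac1n\sum_{i\le n}K_h(\gamma'X_i-s)\hat V_i ,
$$

and $K_h(s)=K(s/h)/h$. Imputing along $\gamma$ and ranking along $\beta$ gives

$$
U(\beta;\gamma)=\frac1{N(N-1)}\sum_{n<i\ne j\le n+N}\{\hat m_\gamma(\gamma'X_i)-\hat m_\gamma(\gamma'X_j)\}I(\beta'X_i>\beta'X_j).
$$

The algorithm of Peng, Zhou and Lu (2026, Section 3) is

$$
\beta_{t+1}\in\arg\max_{\|\beta\|=1}\{\lambda\hat{\mathcal C}(\beta)+(1-\lambda)U(\beta;\beta_t)\}. \tag{1}
$$

The criterion takes finitely many values, so the global maximum is attained. An *orbit* is any sequence satisfying (1) with $\|\beta_0-\beta^*\|\le n^{-1/4}$, where $\beta^*$ is the true index. The starting value and the choices among tied maximizers may depend on the data in any way. The *pool iteration* sets $\lambda=0$ and averages $U$ over all $n+N$ subjects.

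## 4 Properties of the algorithm

We use the following conditions.

**Condition 1.** The dimension $p\ge2$ is fixed. The density of $X$ is infinitely differentiable, and it and its derivatives decay faster than every power of $\|x\|$.

**Condition 2.** $D(x)=Q(\beta^{*\prime}x)$ with $\|\beta^*\|=1$. The link $Q$ is infinitely differentiable, $Q'>0$ almost everywhere, and $Q$ and its derivatives grow at most polynomially.

**Condition 3.** The propensity score is known and bounded away from 0 and 1. All moments of $Y$ are finite, and $E(Y^2\mid X=x)$ and $\varphi(x)$ grow at most polynomially. For some $\theta^*$, $\hat\theta-\theta^*=O_P(n^{-1/2})$, and $\sigma^2(x)=\mathrm{Var}\{V(\theta^*)\mid X=x\}$ is bounded away from zero.

**Condition 4.** The kernel is Gaussian, and $c_0n^{-1/3}\le h\le n^{-1/4}\le w_n\le n^{-c_0}$ for some $c_0>0$.

**Condition 5.** $n\le N\le n^2$ and $\lambda=n/(n+N)$.

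Condition 1 allows Gaussian covariates, finite Gaussian mixtures and smooth compactly supported densities. All four simulation models of Peng, Zhou and Lu (2026) satisfy Conditions 1–3 with a least squares baseline. Condition 4 includes their kernel and their bandwidth $0.5n^{-1/3}$. The weight in Condition 5 is their suggested default.

**Theorem 4.1.** *Under Conditions 1–5, the following statements hold with probability tending to one.*

*(a) For a constant $C$, every orbit satisfies, for all $t\ge0$,*

$$
\|\beta_t-\hat\beta\|\le C\{(1-\lambda/2)^t\|\beta_0-\hat\beta\|+r_n\}.
$$

*(b) Suppose also that $N\ge n^{1+\alpha}$ for a fixed $\alpha>0$. For a constant $c>0$, which may depend on $\alpha$, every orbit with $\|\beta_0-\hat\beta\|\le cr_n$ satisfies*

$$
\sup_{t\ge0}\|\beta_t-\beta_0\|\le n^{-\alpha/2}r_n .
$$

*(c) Every step of the pool iteration from a point within $n^{-1/4}$ of $\beta^*$ has length at most $n^{1/3}/N$.*

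Put $\omega_n=N\log n/n^{3/2}$, so that $\sqrt n\,r_n=\omega_n^{1/3}$. Since $\hat\beta$ is root-$n$ consistent, parts (a) and (b) give the phase transition.

**Corollary 4.2.** *Assume Conditions 1–5 and $\beta_0-\beta^*=O_P(n^{-1/2})$.*

*(a) If $\omega_n\to0$, then $\sup_{t\ge2\lambda^{-1}\log n}\|\beta_t-\hat\beta\|=o_P(n^{-1/2})$.*

*(b) If $\omega_n\to\infty$, then $\sup_{t\ge0}\|\beta_t-\beta_0\|=o_P(n^{-1/2})$.*

In particular, when $N/n$ is bounded, the converged algorithm has the same limit law as supervised CAL. By Theorem 4.1(c), the pool iteration returns its initial estimator to first order after any $o(N/n^{5/6})$ steps.

For $p=2$ the stopping point can be located exactly. Let $\beta_\perp$ be a unit vector orthogonal to $\beta^*$, and describe a direction by $b=\beta_\perp'\beta/\beta^{*\prime}\beta$. Let $f(s,z)$ be the density of $(\beta^{*\prime}X,\beta_\perp'X)$, and define

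$$
H=\int Q'(s)(z-\tilde z)^2f(s,z)f(s,\tilde z)\,ds\,dz\,d\tilde z,\qquad
v=4\int\sigma^2(s,z)|z-\tilde z|f(s,z)f(s,\tilde z)\,ds\,dz\,d\tilde z .
$$

Write $[x]_\rho=\max\{-\rho,\min(x,\rho)\}$.

**Theorem 4.3.** *Assume Conditions 1–5 with $p=2$, and let*

$$
\rho_n=\frac1n\left\{\frac{6v}{H^2}\,N\log\frac Nn\right\}^{1/3}.
$$

*Then, uniformly over all orbits,*

$$
\limsup_{t\to\infty}\big|\,b_t-\hat b-[\,b_0-\hat b\,]_{\rho_n}\big|=o_P(r_n+n^{-1/2}).
$$

If $\omega_n\to\omega\in(0,\infty)$, then $\sqrt n\rho_n\to(3v\omega/H^2)^{1/3}$. The algorithm then keeps the initial estimator if it lies within $\rho_n$ of the supervised one, and otherwise moves it to that distance. This is the form of the limited translation rule of Efron and Morris (1971).

## 5 Numerical illustration

The calculations in this section are analytic. Setting I of Peng, Zhou and Lu (2026) has standard normal covariates, a linear baseline, $Q(s)=2s$, propensity score $1/2$ and error variance $1/4$. With a linear working baseline, $\sigma^2=4s^2+1$. In the two-covariate version of this setting, $H=2/\sqrt\pi$ and $v=12/\pi$, so

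$$
\rho_n=\{18N\log(N/n)\}^{1/3}/n .
$$

At $n=200$ and $N=1000$ this asymptotic radius is $0.15$, about twice $n^{-1/2}$.

Their Table 1, for $p=4$ and $n=200$, reports the following ranges of standard deviations over the four coordinates.

| Method | $N=200$ | $N=400$ | $N=1000$ |
|---|---|---|---|
| SS | 0.042–0.045 | 0.038–0.042 | 0.033–0.038 |
| Pool | 0.031–0.034 | 0.031–0.034 | 0.031–0.034 |

The supervised values are 0.051–0.055. For comparison, fit least squares in each treatment arm and normalize the difference of the slopes. This uses labeled data only, and each coordinate has asymptotic standard deviation $\{3/(16n)\}^{1/2}=0.031$. The table is thus consistent with an iteration that retains more of a good parametric starting value as $N$ grows. The agreement is only suggestive: their main text does not specify the initial estimator, and their maximizations use the Nelder–Mead method.

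## 6 Discussion

Under Conditions 1–5, the unlabeled data in (1) determine how much of the starting value is retained. Below the threshold, inference for the converged algorithm should use the supervised variance. Above it, inference should use the law of the initial estimator. These results do not concern the exact maximizer of the criterion in which the imputation varies with $\beta$, which is the subject of the limit theorems of Peng, Zhou and Lu (2026).

For $p>2$ we obtain the order of the stopping radius, but not its constant or the limit law at the threshold. The doubly robust criterion, non-monotone contrasts and the range $N>n^2$ are also not covered.

## SUPPLEMENTARY MATERIAL

### S1 Notation and preliminary bounds

Put

$$
d=p-1,\quad \kappa=N/n,\quad \nu=(\log n)^{-1/2},\quad r=r_n,\quad \ell=r/\kappa=(\log n)^{1/3}N^{-2/3}.
$$

Constants $c,C$ may change between lines, $|\cdot|$ is the Euclidean norm, and $B(x,s)$ is a ball. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We write $\xi\prec a$ if $\|\xi\|_q\le C_{q,\epsilon}n^\epsilon a$ for all $q\ge1$ and $\epsilon>0$. This relation is preserved by products and by maxima over polynomially many terms, and it implies $|\xi|\le n^\epsilon a$ w.o.p. We replace $\hat\theta$ by $\theta^*$ when $|\hat\theta-\theta^*|>n^{-1/4}$, which changes nothing with probability tending to one.

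Besides the classical inequalities of Rosenthal, Burkholder and Borell, and Schilder's theorem, we use two published results.

First, let $k^\circ$ be the completely degenerate part of a kernel $k(O_1,O_2)$ of i.i.d. observations, and let $\bar k^2=E(k^2\mid O_1)+E(k^2\mid O_2)$. The Rosenthal inequality for U-statistics (Giné, Latała and Zinn, 2000) gives, for $q\ge2$,

$$
\Big\|\sum_{i\ne j\le n}k^\circ(O_i,O_j)\Big\|_q\le C_q\{n\|k\|_2+n^{1/2+1/q}\|\bar k\|_q+n^{2/q}\|k\|_q\}. \tag{S1}
$$

Second, a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $\delta$ with probability at most

$$
Ck^2\exp\{-c\delta/(k^2B)\}. \tag{S2}
$$

This is due to Zaitsev (1987); see Berthet and Mason (2006, (1.1)).

Choose a $p\times d$ matrix $\Gamma$ whose columns span the orthogonal complement of $\beta^*$. Identify $b\in\mathbb R^d$ with the direction of $\beta^*+\Gamma b$, and let $\mathcal B=\{|b|\le n^{-1/5}\}$. Let $f$ be the density of $(S,T)=(\beta^{*\prime}X,\Gamma'X)$.

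The difference $\mathcal C(\beta^*)-\mathcal C(\beta)$ is the expectation of $|D(X_1)-D(X_2)|$ on the event that the two directions order the pair differently. It is positive for $\beta\ne\beta^*$, because $X_1-X_2$ has positive density near zero. Integrating $S_1-S_2$ between $0$ and $-b'(T_1-T_2)$ shows that it equals $b'Hb/2+O(|b|^3)$, where

$$
H=\int Q'(s)(z-\tilde z)(z-\tilde z)'f(s,z)f(s,\tilde z)\,ds\,dz\,d\tilde z
$$

is positive definite. We choose $\Gamma$ so that $H=I$. For $p=2$ this multiplies both $b$ and $\rho_n$ by the square root of the original $H$, so Theorem 4.3 is unaffected.

Let $f_\gamma$ be the density of $\gamma'X$, and put

$$
\phi_\beta(x)=E\,\mathrm{sgn}\{\beta'(x-X)\},\qquad
\Pi_g(\beta,\gamma)=E[g(\gamma'X)\{\phi_\gamma(X)-\phi_\beta(X)\}].
$$

By Condition 1, $\phi_\beta(x)$ is smooth in $\beta$, with derivatives of polynomial growth in $x$. The same holds if $D(X)$ is inserted in the expectation defining it. Its gradient at $\gamma$ is

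$$
2f_\gamma(\gamma'x)\{x-E(X\mid\gamma'X=\gamma'x)\},
$$

which is orthogonal to every function of $\gamma'X$. Taylor's theorem therefore gives

$$
|\Pi_g(\beta,\gamma)|\le C\|g(\gamma'X)\|_2\,|\beta-\gamma|^2. \tag{S3}
$$

The function $\Pi_Q$ is smooth, it and its gradient vanish on the diagonal, and $\Pi_Q(\beta,\beta^*)=\mathcal C(\beta^*)-\mathcal C(\beta)$. By continuity and compactness,

$$
\Pi_Q(b,\tilde b)=\tfrac12|b-\tilde b|^2\{1+O(n^{-1/5})\},\qquad \Pi_Q(\beta,\gamma)\ge c|\beta-\gamma|^2 \tag{S4}
$$

for $b,\tilde b,\gamma\in\mathcal B$ and all $\beta$.

Finally, let $W$ be the continuous centered Gaussian field on $\mathbb R^d$ with $W(0)=0$ and $\mathrm{Var}\{W(u)-W(\tilde u)\}=v(u-\tilde u)$, where

$$
v(u)=\int|u'y|\varpi(y)\,dy,\qquad \varpi(y)=4\int\sigma^2(s,z)f(s,z)f(s,z-y)\,ds\,dz .
$$

The weight $\varpi$ is bounded below near zero. For $d=1$, $W$ is a two-sided Brownian motion with variance parameter $v=v(1)$.

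### S2 The labeled criterion

Write $\hat{\mathcal C}=L+R$, where $R$ is the completely degenerate term of the Hoeffding decomposition. The decomposition is taken at fixed $\theta$, in which it is affine, and is then evaluated at $\hat\theta$. The function $L-\mathcal C$ is a combination, with bounded coefficients, of centered averages of smooth functions. Hence w.o.p.

$$
\sup_{2\mathcal B}|\nabla^2L+I|\le n^{-1/6}, \tag{S5}
$$

and $L$ has a stationary point $\bar b=O_P(n^{-1/2})$. Define

$$
G_b(u)=n\ell^{-1/2}\{R(b+\ell u)-R(b)\},
\quad\text{so that}\quad \nu G_b(u)=\frac{R(b+\ell u)-R(b)}{r\ell}.
$$

**Lemma S1.** *(a) We have $\sup_\beta|\hat{\mathcal C}-\mathcal C|\prec n^{-1/2}$ and*

$$
\sup_{b,\tilde b\in2\mathcal B}\frac{|R(b)-R(\tilde b)|}{n^{-1}|b-\tilde b|^{1/2}+n^{-2}}\prec1 .
$$

*(b) There is $a_0>0$ such that, with $M_0=n^{a_0}$ and uniformly in deterministic $b\in\mathcal B$, $G_b$ can be coupled with $W$ so that $\sup_{|u|\le M_0}|G_b-W|\le M_0^{-1}$ w.o.p. If $d=1$, $M\le M_0$ and $|b-\tilde b|>2M\ell$, then $G_b$ and $G_{\tilde b}$ can be so approximated on $[-M,M]$ by independent copies of $W$.*

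*Proof.* (a) Given one observation of a pair, the probability that $\mathrm{sgn}\{\beta'(X_1-X_2)\}$ varies over a set of directions of diameter $\delta$ is $\prec\delta$. This remains true with polynomial weights in the covariates. Thus (S1) gives the increment bound on a grid of mesh $n^{-2}$. With the Hoeffding decomposition, it also gives $\hat{\mathcal C}-\mathcal C\prec n^{-1/2}$ on the grid, and shows that $\prec1$ pairs change sign within any grid cell. Both $\hat{\mathcal C}$ and $L$ therefore vary by $\prec n^{-2}$ within cells.

(b) Split $\hat V_i$ into $e_i=V_i(\theta^*)-D(X_i)$, the signal $D(X_i)$, and the term linear in $\hat\theta-\theta^*$. A pair that changes order within $2\mathcal B$ has $|S_i-S_j|\le2n^{-1/5}|T_i-T_j|$. So the argument for (a) shows that the last two terms contribute $\prec M_0^{1/2}n^{-1/5}$ to $G_b$. By (a) and the modulus of continuity of $W$, it suffices to couple the first term on a grid of mesh $M_0^{-3}$, which has $O(M_0^{4d})$ points.

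Let $\Delta_{ij}(u)$ be the change in $\mathrm{sgn}\{\beta'(X_i-X_j)\}$ from $b$ to $b+\ell u$. The first term is

$$
\frac1{(n-1)\sqrt\ell}\sum_ie_ia_i(u),\qquad a_i(u)=\sum_{j\ne i}[\Delta_{ij}(u)-E\{\Delta_{ij}(u)\mid X_i\}].
$$

Given the covariates, its summands are independent and centered. With $\delta=M_0\ell$, Rosenthal's inequality gives $a_i\prec(1+n\delta)^{1/2}$. Since $\ell\ge n^{-4/3}$, each normalized summand is $\prec M_0^{1/2}n^{-1/3}$. The conditional covariance is

$$
\hat\Sigma(u,\tilde u)=\frac1{(n-1)^2\ell}\sum_i\sigma^2(X_i)a_i(u)a_i(\tilde u).
$$

Resampling one covariate $X_k$ changes the $a_i$, $i\ne k$, by a total of $\prec1+n\delta$. It therefore changes the last sum by $\prec(1+n\delta)^{3/2}$. Burkholder's inequality yields

$$
\hat\Sigma-E\hat\Sigma\prec\frac{\sqrt n(1+n\delta)^{3/2}}{n^2\ell}\prec M_0^{3/2}n^{-1/6}.
$$

Given $X_1$ and $T_2$, the signs at $b+\ell u$ and $b+\ell\tilde u$ differ when $S_2$ lies in an interval of length $\ell|(u-\tilde u)'(T_1-T_2)|$. This interval is within $2n^{-1/5}|T_1-T_2|$ of $S_1$. Hence

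$$
E[\sigma^2(X_1)\{\Delta_{12}(u)-\Delta_{12}(\tilde u)\}^2]=\ell\{v(u-\tilde u)+O(M_0n^{-1/5})\},
$$

and centering changes this by $O(\delta^2)$. By polarization, $\hat\Sigma$ differs from the covariance of $W$ by $\prec M_0^2n^{-1/6}$ in each entry.

Truncate the $e_i$ at $n^{1/100}$ and recenter them conditionally. By Condition 3, the resulting changes are $\prec n^{-k}$ for every $k$. Apply (S2) given the covariates. Then couple the resulting Gaussian vector with $W$, using $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$. The total error on the grid is at most $M_0^Cn^{-1/13}$ w.o.p., with $C$ depending only on $d$. This proves the first assertion for small $a_0$.

For $d=1$, a pair changes order at only one value of $b$. So disjoint windows have no sign changes in common, and their entries in $E\hat\Sigma$ come from centering alone and are $O(M_0^2\ell)$. The same proof applies to the union of the two grids. ∎

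Apply part (b) and Borell's inequality to the unit windows around an $\ell$-net of $\mathcal B$, and add increments along segments. With probability tending to one,

$$
|R(b)-R(\tilde b)|\le Cr(\ell+|b-\tilde b|)\qquad(b,\tilde b\in\mathcal B). \tag{S6}
$$

### S3 The imputed criterion

Put $P(\beta,\gamma)=U(\gamma;\gamma)-U(\beta;\gamma)$. A step of (1) maximizes $\hat{\mathcal C}(\beta)-\kappa P(\beta,\beta_t)$.

**Lemma S2.** *W.o.p., for all $\gamma\in\mathcal B$ and all $\beta$, with $\delta=\max(|\beta-\gamma|,1/N)$,*

$$
|P(\beta,\gamma)-\Pi_Q(\beta,\gamma)|\le n^{-c}\delta^2+n^{1/7}N^{-1/2}\delta^{3/2}.
$$

*The same holds for the pooled criterion.*

*Proof.* We first show that, uniformly in $\gamma\in\mathcal B$,

$$
\int|\hat m_\gamma'|\prec n^{1/8},\qquad \Big\{\int(\hat m_\gamma-Q)^2f_\gamma\Big\}^{1/2}\prec n^{-c}. \tag{S7}
$$

Let $m_\gamma(s)=E\{D(X)\mid\gamma'X=s\}$ and $q_\gamma=m_\gamma f_\gamma$. The integral over $\{\gamma'x=s\}$ of the covariate density times a polynomial weight is $\prec f_\gamma(s)+h$, as one sees by splitting at $|x|=n^\epsilon$. A nonnegative function $\psi$ satisfies $\psi'^2\le2\|\psi''\|_\infty\psi$. Applying this to the hyperplane integrals with weights $1$ and $(D\pm1)^2$ gives $|f_\gamma'|+|q_\gamma'|\prec(f_\gamma+h)^{1/2}$.

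The kernel estimates and their derivatives have bias $O(h^2)$, and $nh^3\ge c$. Rosenthal's inequality on a polynomially fine grid thus gives, uniformly in $\gamma$ and $|s|\le n$,

$$
|\hat f_\gamma-f_\gamma|+|\hat q_\gamma-q_\gamma|\prec n^{-1/3},\qquad
|\hat f_\gamma'|+|\hat q_\gamma'|\prec(f_\gamma+h)^{1/2}.
$$

Here the coefficient of $\hat\theta-\theta^*$ in $\hat q_\gamma$ is centered and obeys the same bounds. Also $|\hat m_\gamma|\le\max_i|\hat V_i|\prec1$ and $(f_\gamma+h)/\max(\hat f_\gamma,w_n)\prec1$. Consequently $|\hat m_\gamma'|\prec w_n^{-1/2}\le n^{1/8}$. The variation on $|s|>1+\max_{i\le n}|X_i|$ is negligible by the Gaussian tail. This proves the first part of (S7).

On $\{f_\gamma\ge w_n\}$ we have $|\hat m_\gamma-m_\gamma|\prec n^{-1/3}/w_n\le n^{-1/12}$. The complementary set has $f_\gamma$-measure at most $w_n^{1/2}\int f_\gamma^{1/2}\le Cw_n^{1/2}$. By Jensen's inequality, $\|(m_\gamma-Q)(\gamma'X)\|_2\le\|D(X)-Q(\gamma'X)\|_2\le Cn^{-1/5}$. This proves the second part.

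Next, let $\hat\Psi(s)$ be the U-statistic over the unlabeled sample with kernel

$$
k=I(\gamma'X_2<s<\gamma'X_1)\,[1-\mathrm{sgn}\{\beta'(X_1-X_2)\}],
$$

and let $\Psi=E\hat\Psi$. Then $P=\int\hat m_\gamma'\hat\Psi$ and $\Pi_{\hat m_\gamma}=\int\hat m_\gamma'\Psi$.

The kernel vanishes unless both projections are within $C\delta(1+|X_1|+|X_2|)$ of $s$. Therefore $\bar k^2\prec\delta$, $Ek^2\prec\delta^2$ and $E\{E(k\mid X_j)^2\}\prec\delta^3$. Rosenthal's inequality, (S1) and $N\delta\ge1$ give

$$
|\hat\Psi-\Psi|\prec N^{-1/2}\delta^{3/2}.
$$

This bound is uniform in $(s,\beta,\gamma)$. Indeed, the supremum and infimum of $k$ over a parameter cell of diameter $N^{-10}$ obey the same estimates, and their means differ by $O(N^{-10})$. The range $|s|>n$ is negligible. The lemma now follows from (S7) and from (S3) with $g=\hat m_\gamma-Q$. Independence of $\hat\Psi$ and $\hat m_\gamma$ was not used, so the pooled criterion is covered too. ∎

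Since $N^{-1/2}\delta^{3/2}\le N^{-1/6}(\delta^2+\ell^2)$, Lemma S2 and (S4) imply

$$
\big|P(b,\tilde b)-\tfrac12|b-\tilde b|^2\big|\le n^{-c}(|b-\tilde b|^2+\ell^2)\qquad(b,\tilde b\in\mathcal B). \tag{S8}
$$

### S4 Trapping in the Gaussian field

Fix $a,J>0$. Put $M=\lceil n^a\rceil$, $\Lambda=M^{2d+1}$, $\eta=\Lambda^{-2d-8}$ and

$$
Z(u)=F'u+\nu W(u).
$$

An *escaping path* is a sequence $u_0,u_1,\dots$ that starts in $B(0,1)$, has steps of length at most $J$, ends when it first leaves $B(0,M)$, and satisfies

$$
Z(u_{t+1})-\tfrac12|u_{t+1}-u_t|^2\ge Z(u)-\tfrac12|u-u_t|^2-\eta\qquad(|u|\le2M). \tag{S9}
$$

**Proposition S3.** *For every $k_0$ there is $c_1>0$ such that, for large $n$ and each $|F|\le c_1$, an escaping path exists with probability at most $n^{-k_0}$.*

The difficulty is that the tolerance in (S9) could let a path branch and steer around traps. Steps 2–4 show that the expected number of essentially different paths is only polynomial. Steps 5 and 6 show that each of them meets a trap with overwhelming probability.

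*Proof.* Call an event *negligible* if its probability is at most $n^{-k_0-1}/\Lambda$. Only increments of $Z$ matter, so we ignore additive random constants.

**Step 1: independent bumps.** Let $\psi$ be smooth and supported in $[-1,1]^d$. Put $\psi_z(u)=\psi\{(u-z)/s\}$, for $z$ in a finite subset of a translate of $s\mathbb Z^d$. We claim that

$$
W=W^0+c\sqrt s\,\|\psi\|_{C^d}^{-1}\sum_z\xi_z\psi_z \tag{S10}
$$

in law, where the $\xi_z$ are independent standard normal variables, independent of a centered Gaussian field $W^0$. Two such families can be split off at once.

The argument is the Fourier argument for local nondeterminism (Pitt, 1978). By scaling, take $s=1$. Let $\mu$ be a finitely supported signed measure of total mass zero. Since $\varpi$ is bounded below near zero, $W$ contains a multiple of Lévy's Brownian motion as an independent summand. Hence

$$
\mathrm{Var}\Big(\int W\,d\mu\Big)\ge c\int|\hat\mu(y)|^2|y|^{-d-1}dy .
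$$

If $g=\sum a_z\psi_z$ with $\sum a_z^2=1$, then $\int|\hat g|^2|y|^{d+1}dy\le C\|\psi\|_{C^d}^2$, because the supports have bounded overlap. By Cauchy–Schwarz,

$$
\sum_z\Big(\int\psi_z\,d\mu\Big)^2\le C\|\psi\|_{C^d}^2\,\mathrm{Var}\Big(\int W\,d\mu\Big).
$$

So, for small $c$, subtracting the covariances of one or two families leaves a valid covariance. This proves (S10).

**Step 2: few points can be visited.** Call $u\in B(0,M+J)$ *exposed* if

$$
Z(\tilde u)\le Z(u)+(J+1)|\tilde u-u|+\eta\qquad(|\tilde u-u|\le1).
$$

By (S9), every $u_t$ with $t\ge1$ is exposed. We show that, outside a negligible event, the exposed points are covered by $CM^{2d}$ cubes of side at most $\eta$.

Let $\eta\le s\le1/M$ and $\tilde s=s^{1+1/(4d+2)}$. Suppose that the exposed points in a grid cube of side $s$ meet more than $2^dk$ grid cubes of side $\tilde s$. Then $k$ of these small cubes have indices that are congruent modulo 2, and the suprema of $Z$ over them are within $Cs$ of one another.

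Use (S10) with bumps equal to one on one such cube and zero on the others. Given $W^0$, the $k$ suprema are independent normal variables with standard deviation $c\nu\sqrt{\tilde s}$. A union bound shows that the event has probability at most

$$
C_kn^C\{(s/\tilde s)^d\,s/(\nu\sqrt{\tilde s})\}^{k-1}=C_kn^C(s^{1/4}/\nu)^{k-1},
$$

where $C$ does not depend on $k$. This is smaller than any prescribed power of $n$ for a large fixed $k$. Starting from $s=1/M$, a bounded number of refinements $s\mapsto\tilde s$ reaches a side below $\eta$, which proves the claim.

**Step 3: discretization.** Let $\delta=\Lambda^{-2d-6}$. Consider the $\Lambda$ grids of side $\delta$ shifted by $(j\delta/\Lambda)(1,\dots,1)$, $0\le j<\Lambda$. The *core* of a cell is the set of its points at distance at least $\delta/(4\Lambda)$ from its boundary. A cube of side $\eta$ fails to lie in a core for at most $d$ values of $j$. Since $dCM^{2d}<\Lambda$, one of the grids has all exposed points in its cores, and in at most $\Lambda$ of them. By a union bound, we may fix the grid and consider only escaping paths for which $u_1,u_2,\dots$ lie in at most $\Lambda$ cores.

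Use the cores contained in $B(0,2M)$, and identify each with its center. Write $Z[y]$ for the supremum of $Z$ over the core $y$, and put $\tau=CM\delta$. A *chain* for $Z$ is a sequence $y_0,\dots,y_k$ of at most $\Lambda$ distinct cores such that

$$
Z[y_t]-\tfrac12|y_t-y_{t-1}|^2\ge\max_y\{Z[y]-\tfrac12|y-y_{t-1}|^2\}-\tau\qquad(1\le t\le k).
$$

Erasing loops from the sequence of cores of an escaping path gives a chain. This chain is *crossing*: it starts in $B(0,J+2)$, ends outside $B(0,M-1)$, and has steps of length at most $J+1$.

**Step 4: counting chains.** Split off from $\nu W$ a fine family $\sigma_*\sum_y\xi_y\psi_y$, where $0\le\psi_y\le1$ equals one on the core $y$ and vanishes outside its cell. We can take $\|\psi\|_{C^d}\le C\Lambda^d$, so (S10) permits $\sigma_*=c\nu\sqrt\delta\,\Lambda^{-d}$. The event $\Xi=\{\max|\xi_y|\le\log n\}$ holds w.o.p., and on it the fine family is uniformly $o(1)$.

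Consider any field that is the sum of the fine family and a field independent of $\xi$. We claim that

$$
E\{(\text{number of its chains})\,I(\Xi)\}\le n^C. \tag{S11}
$$

Condition on the independent field, and fix $y_0$ and $k$. If $y_0,\dots,y_k$ is a chain, raise the field on the core $y_t$ by $2\tau(k+1-t)$ for $1\le t\le k$, by shifting $\xi_{y_t}$. After this shift, $y_t$ is the *unique* maximizer at step $t$ among the cores other than $y_0,\dots,y_{t-1}$, for every $t$. For different sequences, these last events are disjoint.

On $\Xi$, the shift changes the logarithm of the Gaussian density by at most

$$
C\Lambda^2\tau\log n/\sigma_*\le CM\Lambda^{-1}(\log n)^{3/2}=o(1).
$$

So the probabilities of the sequences being chains, with $\Xi$ holding, sum to at most 2. Summing over $y_0$ and $k$ proves (S11).

**Step 5: traps.** Also split off a coarse family $c_2\nu\sqrt{s_*}\sum_z\zeta_z\chi_z$, indexed by the *sites* $z\in s_*\mathbb Z^d\cap B(0,2M)$. Here $0\le\chi_z\le1$, $\chi_z(z)=1$, and $\chi_z$ is supported in $B(z,s_*)$. Put $A_0=c_2\sqrt{s_*a}/2$, and fix $s_*$ so small that $(2ds_*)^2\le\min(A_0,1)$.

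Call $z$ *active* if $\zeta_z>\sqrt{a\log n}$, which has probability $q_n=M^{-1/2+o(1)}$. Generate $\zeta_z$ from three independent variables: its activity indicator, a value $\zeta_z^+$ used if it is active, and a value $\zeta_z^-$ used otherwise. Then $Z$ is the sum of the fine family and

$$
Z^-=F'u+\nu W^0+c_2\nu\sqrt{s_*}\sum_z\zeta_z^-\chi_z,\qquad
g=c_2\nu\sqrt{s_*}\sum_{z\text{ active}}(\zeta_z^+-\zeta_z^-)\chi_z\ge0 .
$$

For a large fixed $k_1$, outside a negligible event, no ball of radius $\log n$ contains $k_1$ active sites. Put $D_0=(k_1+1)(J+2)$. Call a site $z\in B(0,M/2)$ *regular* if $Z^-$ oscillates by at most $A_0/4$ on $B(z,D_0)$ and $\zeta^-\le\sqrt{a\log n}/2$ at all sites in that ball.

A path that comes within $2ds_*$ of a regular active site $z$ cannot escape. To see this, suppose that $u_t$ is within $2ds_*$ of an active site $\tilde z$ with $|\tilde z-z|\le k_1(J+2)$. Then $u_{t+1}\in B(z,D_0)$ and $g(\tilde z)\ge A_0$. Taking $u=\tilde z$ in (S9) gives

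$$
g(u_{t+1})\ge A_0-A_0/4-A_0/2-o(1)>0 .
$$

Hence $u_{t+1}$ is within $s_*$ of an active site, which is within $J+2$ of $\tilde z$. Fewer than $k_1$ distinct sites can be reached from $z$ in this way. So the new site is again within $k_1(J+2)$ of $z$, and the argument repeats.

Next we show that regular sites are plentiful. Take $c_1=A_0/(24D_0)$. For a small constant $c_3$, every irregular site $z\in B(0,M/2)$ is of one of two types:

1. $\nu W^0$ oscillates by more than $A_0/12$ on $B(z,D_0)$;
2. $\nu|\zeta^-|>c_3$ at some site in $B(z,D_0+1)$.

Fix $k$ sites that are pairwise at least $\log n$ apart. By independence, all are of type 2 with probability at most $n^{-ck}$.

For type 1, the covariance of two increments of $W$ is bounded in absolute value by the $\varpi$-integral of the overlap of the projections of the two segments. For segments of bounded length, it tends to zero uniformly as their distance grows. The sum of the $k$ oscillations of $W^0$ is therefore the supremum of a centered Gaussian process with variances at most $Ck+o(1)$, and it has mean at most $Ck$. Borell's inequality again gives the bound $n^{-ck}$, with $c$ independent of $k$.

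A union bound now shows that, for a large fixed $k_2$ and outside a negligible event, no ball of radius $\log^2n$ in $B(0,M/2)$ contains $k_2$ irregular sites that are pairwise $\log n$ apart.

Along a crossing chain we can center $\lfloor M/(10\log^2n)\rfloor$ disjoint balls of radius $\log^2n$ inside $B(0,M/2)$. In leaving each ball, the chain passes within $ds_*$ of $k_2$ sites in it that are pairwise $\log n$ apart. Thus every crossing chain passes within $ds_*$ of at least $cM/\log^2n$ regular sites.

**Step 6: conclusion.** Let $\tilde Z$ be obtained from $Z$ by using $\zeta_z^-$ at every regular site. Then $\tilde Z\le Z$. By Step 5, the cores of an escaping path are at distance more than $ds_*$ from all regular active sites. So $\tilde Z=Z$ on these cores, and the crossing chain of the path is also a chain for $\tilde Z$.

Regularity does not involve $\xi$, so (S11) applies to $\tilde Z$. Condition on everything except the activity indicators of the regular sites. This determines $\tilde Z$ and leaves those indicators independent, each with success probability $q_n$. Apart from the negligible events, the probability of an escaping path for the fixed grid is at most

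$$
n^C(1-q_n)^{cM/\log^2n}=\exp\{-M^{1/2+o(1)}\}.
$$

Summing over the $\Lambda$ grids completes the proof. ∎

### S5 Proof of Theorem 4.1

**(a)** Work on the events of Sections S2 and S3, and put $x_t=b_t-\bar b$. Suppose inductively that $|x_t|\le Cn^{-1/4}$. For $\beta$ outside $\mathcal B$, we have $\mathcal C(\beta_t)-\mathcal C(\beta)\ge cn^{-2/5}$. Then Lemma S1(a) gives $\hat{\mathcal C}(\beta)<\hat{\mathcal C}(\beta_t)$, and Lemma S2 gives $P(\beta,\beta_t)>0$. Thus $b_{t+1}\in\mathcal B$.

Write a candidate in $\mathcal B$ as $b_t-\lambda y$. By (S5), (S6), (S8) and $\ell/\lambda\le2r$, the increase in the criterion in (1), divided by $\lambda^2$, is

$$
x_t'y-\tfrac12|y|^2+o(1)(|x_t|^2+|y|^2)+O(r^2+r|y|),
$$

uniformly. Comparing the maximizer with $y=x_t$ gives $|y-x_t|\le|x_t|/2+C_1r$. Hence

$$
|x_{t+1}|\le(1-\lambda/2)|x_t|+\lambda C_1r,\qquad |b_{t+1}-b_t|\le\lambda(2|x_t|+C_1r). \tag{S12}
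$$

As $r=o(n^{-1/4})$, the induction continues, and $|x_t|\le(1-\lambda/2)^t|x_0|+2C_1r$.

The supervised maximizer also lies in $\mathcal B$, and it satisfies $|\hat b-\bar b|^2/4\le R(\hat b)-R(\bar b)$. By (S6) and Lemma S1(a), for each $\epsilon>0$, with probability tending to one,

$$
|\hat b-\bar b|\le\min(Cr,\ n^{-2/3+\epsilon}). \tag{S13}
$$

This proves (a), and also the root-$n$ consistency of $\hat\beta$.

**(b)** For a center $b$ with $|b-\bar b|\le Cr$, put $u_t=(b_t-b)/\ell$ and

$$
F(b)=\nabla L(b)/r=-(b-\bar b)/r+o(1).
$$

Let $1\le M\le n^{\alpha/3}$. Divide $\hat{\mathcal C}-\kappa P$ by $r\ell=\kappa\ell^2$. By (S5), (S8) and $\kappa\ge n^\alpha$, the result is, up to an additive constant,

$$
F(b)'u+\nu G_b(u)-\tfrac12|u-u_t|^2+O(M^2n^{-c})\qquad(|u|,|u_t|\le2M). \tag{S14}
$$

Take $b$ from a deterministic $\ell$-net of $\mathcal B$, with $|b-b_0|\le\ell$. Round $F(b)$ to a deterministic $n^{-1}$-net of the unit ball. There are at most $n^{3d}$ pairs of net points. Take $J=2+C_1$, $k_0=3d+1$ and $M=\lceil n^a\rceil$. Choose $a<\alpha/3$ so small that $2M\le M_0$, and that the errors from (S14), the rounding and Lemma S1(b) total at most $\eta/2$.

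If the constant $c$ in the theorem is small enough, (S13) shows that the rounded vector has norm at most $c_1$. It also gives $|x_t|\le r$ as long as $|u_t|\le M$, so that (S12) bounds the scaled steps by $J$. An orbit that leaves $B(b,M\ell)$ therefore gives an escaping path for the coupled field.

By Proposition S3 and a union bound over the net points, with probability tending to one no orbit does so. Hence $\sup_t|b_t-b_0|\le2M\ell=2Mr/\kappa=o(n^{-\alpha/2}r)$.

**(c)** A pool step has $P(\beta_{t+1},\beta_t)\le0$. If its length $\delta$ exceeds $1/N$, then (S4) and Lemma S2 give $c\delta^2\le n^{1/7}N^{-1/2}\delta^{3/2}$. Thus $\delta\le Cn^{2/7}/N$. ∎

### S6 Proof of Theorem 4.3

We argue along subsequences. If $\sqrt n\,r\to0$, the result follows from Theorem 4.1(a), since $\rho_n\le Cr$. Otherwise we may assume that $r\ge cn^{-1/2}$ and $\log\kappa/\log n\to\alpha\in[1/2,1]$. Put $F_*=(6v\alpha)^{1/3}$, so that $\rho_n/r\to F_*$.

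For large $C$, with probability arbitrarily close to one, the deterministic interval $\mathcal I=[-Cr,Cr]$ contains all points within $(3C_1+F_*+1)r$ of $\bar b$. By (S12), every orbit eventually stays in $\mathcal I$, where its steps are $O(\ell)$. We use (S14) with $M$ a large constant, and write $\|\cdot\|_\infty$ for the supremum over $[-2M,2M]$.

**Step 1: the local profiles.** For each fixed $\epsilon>0$, the following statements hold with probability tending to one. They are analogues of the functional law for Brownian increments of Révész (1979).

(i) Every $\nu G_b$ with $b\in\ell\mathbb Z\cap\mathcal I$ is within $\epsilon$ of some $g$ with $\int g'^2\le F_*^3/3$.

(ii) Fix $g$ with $g(0)=0$ and $\int g'^2<F_*^3/3$. Any given deterministic subinterval of $\mathcal I$ of length $\epsilon r/2$ contains a point $b$ with $\|\nu G_b-g\|_\infty\le\epsilon$.

By Schilder's theorem, $\nu W$ satisfies a large deviation principle with speed $\log n$ and good rate function $\int g'^2/(2v)$. The bound $F_*^3/3$ corresponds to rate $\alpha$. There are $n^{\alpha+o(1)}$ windows, so (i) follows from Lemma S1(b) and a union bound.

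For (ii), let $\mathfrak p(s)=\Pr(\|\nu W-g\|_\infty\le s)$. There is $\alpha'<\alpha$ such that, for each fixed $s>0$, $\mathfrak p(s)\ge n^{-\alpha'}$ eventually. Gaussian measures are log-concave, so $\log\mathfrak p$ is concave and has slope $O(\log n)$ near $\epsilon$. Hence $\mathfrak p(\epsilon\pm M_0^{-1})/\mathfrak p(\epsilon)\to1$.

Take $n^{\alpha+o(1)}$ disjoint windows in the subinterval. By Lemma S1(b), each succeeds with probability $\{1+o(1)\}\mathfrak p(\epsilon)$, and each pair succeeds with probability $\{1+o(1)\}\mathfrak p(\epsilon)^2$. The expected number of successes diverges, and Chebyshev's inequality gives (ii).

**Step 2: the orbit reaches distance $F_*r$.** Center the window at the point $b\in\ell\mathbb Z\cap\mathcal I$ nearest to $b_t$. Put $u^\circ=u_t+F(b)$ and $\Delta=|u_{t+1}-u^\circ|$. By (i) and (S14), $u_{t+1}$ maximizes $g(u)-(u-u^\circ)^2/2$ to within $3\epsilon$. Suppose that $u_{t+1}<u^\circ$, the other case being symmetric. Then

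$$
\int_{u_{t+1}}^u\{g'(s)+u^\circ-s\}\,ds\le3\epsilon\qquad(u_{t+1}\le u\le u^\circ).
$$

Integrating in $u$ and applying Cauchy–Schwarz gives

$$
\Delta^3/3\le(F_*^3/3)^{1/2}(\Delta^3/3)^{1/2}+3\epsilon\Delta .
$$

Since $\epsilon$ is arbitrary, $\Delta\le F_*+o_P(1)$ uniformly. Thus $|x_{t+1}|\le(1-1/\kappa)|x_t|+\ell\{F_*+o_P(1)\}$, and

$$
\limsup_t|x_t|\le\{F_*+o_P(1)\}r. \tag{S15}
$$

**Step 3: the orbit gets no further.** Fix $F_0\in(-F_*,F_*)$. Choose $\vartheta\in(0,1)$ with $(\vartheta+F_0)_+^3+(\vartheta-F_0)_+^3<F_*^3$, and put

$$
g(u)=-\int_0^{|u|}(\vartheta+F_0\,\mathrm{sgn}\,u-s)_+\,ds .
$$

Then $\int g'^2<F_*^3/3$ and $F_0u+g(u)\le u^2/2-\vartheta|u|$. Apply (ii) to a finite cover of $\mathcal I$. This gives a center $b$ within $\epsilon r/2$ of $\bar b-F_0r$ such that $\|\nu G_b-g\|_\infty\le\epsilon$ and $|F(b)-F_0|\le\epsilon$.

Suppose that $u_t\le\vartheta/2$ and $u_{t+1}>0$ in the coordinates centered at $b$. By (S12) and $\lambda\to0$, both points lie in the window. Comparing $u_{t+1}$ with $u=0$ in (S14) gives

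$$
(\vartheta-u_t)u_{t+1}\le C\epsilon .
$$

So $u_{t+1}\le\vartheta/2$ if $\epsilon$ is small. The half-line $\{u\le\vartheta/2\}$ is therefore forward invariant, and by symmetry so is $\{u\ge-\vartheta/2\}$. No orbit passes $b$, in either direction, by more than $\ell$.

Let $F_0$ range over a fine finite grid of $(-F_*,F_*)$. The resulting barriers and (S15) give

$$
\limsup_t\big|x_t-[x_0]_{F_*r}\big|=o_P(r)
$$

uniformly over orbits. By (S13), $\bar b$ may be replaced by $\hat b$, and $F_*r$ may be replaced by $\rho_n$. ∎
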